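# A Short Proof of the Non-Zeno Control Lyapunov Function Theorem for Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Ravanbakhsh and Sankaranarayanan on switched polynomial systems with finitely many modes. Given a non-zeno control Lyapunov function (CLF) on a compact region, their switching rule makes a sublevel set of the CLF invariant, yields time-divergent traces from that set, and asymptotically stabilizes the origin. The main difficulty is to keep the switching times apart as the state approaches the origin. The original argument uses Grönwall's inequality, a second integration, and the inversion of a transcendental function. We replace these steps by the derivative of one function, which compares the decay of the CLF with a linearly decreasing threshold. No hypothesis is strengthened, and the dwell time is explicit. As in the original problem statement, the system rests once it is at the origin. We show that this convention affects only traces that start there.

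## I. Introduction

This article gives a short proof of the main theorem of Ravanbakhsh and Sankaranarayanan [1, Theorem 1]. The theorem concerns a plant with finitely many polynomial modes, and a controller that uses a CLF $V$ to choose among them. Each mode $q$ has a target decay rate $\psi_q(\mathbf x)$, positive away from the origin. A mode is entered when $V$ decays at least at the target rate. It is abandoned when the decay has dropped to a fraction $1/\lambda$ of that rate.

Once time is known to diverge, stability follows from Lyapunov's classical argument. The challenge is to exclude zeno behavior. The gap between the two thresholds is proportional to $\psi_q$, so it can vanish at the origin, and a bound on the speed of the state does not give a uniform dwell time. For this reason, [1] assumes that the derivatives of $\dot V_q$ and $\psi_q$ along mode $q$ are at most a constant multiple $L\psi_q$ on a compact region.

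The proof in [1] estimates $\psi_q$ and $\dot V_q$ separately and then compares the estimates. We differentiate a single combination,

$$\dot V_q+(1-2Lt)\,\psi_q ,$$

where $t$ is the time since the last switch. It starts out non-positive and decreases while its weight is positive. The controller therefore cannot switch until the weight has fallen below $1/\lambda$.

The contributions are as follows:

1. We prove all three conclusions of [1, Theorem 1] under its hypotheses, with dwell time $(1-1/\lambda)/(2L)$. The dwell-time step uses only the product rule and the sign of a derivative.
2. We show that traces starting away from the origin in the invariant set never reach the origin in finite time. The convention of resting there does not affect them.
3. We show that a different weight in the same computation gives a closed-form dwell time larger than the implicit bound of [1].

### A. Related Work

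The theorem, the definition of a non-zeno CLF and the switching rule are all due to [1]. Its dwell-time proof bounds $\psi_q$ by Grönwall's inequality and integrates again to bound $\dot V_q$ from above. It then derives a lower bound for $\dot V_q$ at the next switch, and combines the two bounds into a transcendental inequality. This is solved by showing that an auxiliary function is monotone and invertible. None of these steps is needed here. For convergence, [1] appeals to the Bolzano–Weierstrass theorem, which by itself supplies only a convergent subsequence. We use the textbook sublevel-set argument instead [2, Theorem 4.1], which also gives Lyapunov stability.

Non-zeno CLFs are treated again in Ravanbakhsh's thesis [3, Section 3.1.1]. We have not been able to consult the proof given there, so our step-by-step comparison is with [1]. The same authors obtained dwell times for reach-while-stay specifications [4], [5]. In those results the thresholds are constants, so a bound on one derivative suffices. That argument does not cover thresholds that vanish at the equilibrium.

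Related questions arise in event-triggered control. Tabuada [6] bounds inter-event times through a differential inequality for a ratio of norms. Proskurnikov and Mazo [7] use a CLF-based trigger close to that of [1]. They prove a positive dwell time under different hypotheses, including an angle condition between the vector field and the gradient of the CLF.

A weight that decreases between events is a known device in sampled-data control; see Nešić, Teel and Carnevale [8]. We borrow this device and apply it to the switching condition. Our computation can also be viewed as a ratio argument in the style of [6], for $-\dot V_q/\psi_q$, with the denominator cleared. Clearing it removes the need to show first that $\psi_q$ stays nonzero.

## II. Preliminaries

### A. Notations

We write $\mathcal B_r$ for the open ball of radius $r$ about the origin, and $\partial P$ for the boundary of a set $P$. For a differentiable function $g$ and a vector field $f_q$, let $\dot g_q=\nabla g\cdot f_q$ and $\ddot g_q=\nabla\dot g_q\cdot f_q$. A function already indexed by $q$ is differentiated along its own mode, so $\dot\phi_q=\nabla\phi_q\cdot f_q$.

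### B. System Model

**Definition 1 (Plant).** A plant consists of a state space $X\subseteq\mathbb R^n$, a finite set $Q$ of modes, and a polynomial vector field $f_q$ for each $q\in Q$.

**Definition 2 (Controller).** A controller is a map $\mathsf{switch}:Q\times X\to Q$ that returns the next mode from the current mode and state.

A trace is a succession of *phases*. During a phase the mode $q$ is fixed and $\dot{\mathbf x}=f_q(\mathbf x)$. The phase ends at the first instant at which the controller requests a change, and the state is continuous across the switch. The initial mode is arbitrary, so a switch may occur at time $0$.

A trace is *time-divergent* if every bounded interval contains finitely many switches. It has *dwell time* $\delta$ if successive switches are more than $\delta$ apart.

### C. Problem Statement

Fix a compact set $P\subseteq X$ with the origin in its interior. We seek a controller and a neighborhood $P^*\subseteq P$ of the origin for which the traces from $P^*$ are time-divergent and the closed loop is *asymptotically stable w.r.t. $P^*$*. This means that the origin is Lyapunov stable and that every trace from $P^*$ converges to it.

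Following [1, Section II-C], the system must remain at the origin once it is there, and some mode $q_0$ satisfies $f_{q_0}(\mathbf 0)=\mathbf 0$. Accordingly, at the origin the controller selects $q_0$ and keeps it. We call this the *rest convention*.

## III. Controller Synthesis

Let $V$ be a polynomial with $V(\mathbf 0)=0$ and $V>0$ on $P\setminus\{\mathbf 0\}$. Its associated region is

$$P^*=\{\mathbf x\in P : V(\mathbf x)<\beta\},\qquad \beta=\min_{\partial P}V>0 .$$

If the origin were on $\partial P$, this region would be empty, so nothing was lost by placing the origin in the interior. Since the origin is an interior minimum of $V$, we have $\dot V_q(\mathbf 0)=0$ for every $q$.

### A. Non-Zeno CLF

**Definition 3 ($\phi$-boundedness [1]).** A function $p$ is $\phi$-bounded if on each bounded $S\subseteq X$ it satisfies $p\le\Lambda_S\,\phi$ for some constant $\Lambda_S$.

**Definition 4 (Non-Zeno CLF [1]).** The function $V$ is a non-zeno CLF if there are constants $\epsilon_q>0$ and differentiable functions $\phi_q$, positive away from the origin, such that $\ddot V_q$ and $\dot\phi_q$ are $\phi_q$-bounded and

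$$(\forall\,\mathbf x\in P\setminus\{\mathbf 0\})\ (\exists\,q\in Q)\quad \dot V_q(\mathbf x)<-\epsilon_q\phi_q(\mathbf x). \tag{1}$$

Both $\phi_q(\mathbf 0)=0$ and $\phi_q(\mathbf 0)>0$ are allowed. The definition of a CLF in [1] also involves comparison functions $\alpha$ and $\alpha_Q$, which we do not need.

Write $\psi_q=\epsilon_q\phi_q$. Since $P$ is bounded, $Q$ is finite and $\psi_q\ge0$, there is one constant $L>0$ with

$$\ddot V_q\le L\psi_q\quad\text{and}\quad\dot\psi_q\le L\psi_q\qquad\text{on }P,\text{ for all }q\in Q. \tag{2}$$

Fix $\lambda>1$. The switching rule of [1] keeps the current mode $q$ until the state $\mathbf x\in P$ satisfies

$$\dot V_q(\mathbf x)+\tfrac1\lambda\,\psi_q(\mathbf x)\ge0. \tag{3}$$

It then moves to any mode $\hat q$ with

$$\dot V_{\hat q}(\mathbf x)+\psi_{\hat q}(\mathbf x)\le0. \tag{4}$$

Away from the origin such a mode exists by (1). It strictly violates (3), so the new phase has positive length. At the origin (3) holds in every mode and the rest convention applies. In particular, (3) holds at every switch.

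Conditions (3) and (4) involve the same expression, with weights $1/\lambda$ and $1$ on $\psi$. The idea of the proof is to slide the weight from $1$ down to $1/\lambda$, fast enough to absorb the growth permitted by (2).

**Theorem 1** (Ravanbakhsh and Sankaranarayanan [1]). *Let $V$ be a non-zeno CLF on $P$, and let the controller follow (3)–(4) with the rest convention. For every $\mathbf x(0)\in P^*$ and every initial mode, the trace is defined for all $t\ge0$. Moreover:*

1. *These traces are time-divergent, with dwell time $\delta=\dfrac{1-1/\lambda}{2L}$, where $L$ is as in (2).*
2. *The region $P^*$ is positively invariant.*
3. *The closed loop is asymptotically stable w.r.t. $P^*$.*

The proof is in the Appendix.

### B. Implementation

We record two complements that matter when the rule is put to use. Neither is used in the proof of Theorem 1.

The first concerns the origin, where some convention is unavoidable. Take two modes, both with $\dot x=-x$, and let $V=\psi_q=x^2$. At $x=0$, conditions (3) and (4) allow the modes to be exchanged endlessly without time passing. Such idle exchanges are all that the rest convention needs to exclude.

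**Proposition 1.** *Under the hypotheses of Theorem 1, a trace from $P^*\setminus\{\mathbf 0\}$ never reaches the origin. Furthermore, some mode satisfies (4) at the origin, and every such mode $q$ has $f_q(\mathbf 0)=\mathbf 0$.*

Thus Theorem 1 holds for the unmodified rule (3)–(4) whenever $\mathbf x(0)\ne\mathbf 0$, and the existence of $q_0$ is automatic.

The second complement concerns the size of the dwell time. The linear weight was chosen for simplicity, and another choice gives a better constant.

**Proposition 2.** *Under the hypotheses of Theorem 1, suppose that a mode $q$ satisfies $\ddot V_q\le A\psi_q$ and $\dot\psi_q\le B\psi_q$ on $P$, with $A,B>0$. After a switch to $q$, the next switch takes time at least*

$$\delta_q=\frac1B\,\log\frac{A+B}{A+B/\lambda}.$$

*This exceeds the bound obtained in [1] from the same constants.*

Both propositions are proved in the Appendix.

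## IV. Conclusion

The minimum dwell time of a non-zeno CLF controller follows from the monotonicity of one function, which interpolates between the conditions for entering and leaving a mode. The rest of the theorem is Lyapunov's classical argument. We have not considered the separate problem, also studied in [1], of finding such CLFs automatically.

## Appendix: Proofs

### Proof of Theorem 1

*Invariance.* Condition (3) fails inside each phase. Hence, as long as the state is in $P$ and is not resting at the origin,

$$\frac{d}{dt}V(\mathbf x(t))\le-\frac1\lambda\,\psi_{q(t)}(\mathbf x(t))\le0. \tag{5}$$

At a first visit to $\partial P$ we would have $\beta\le V\le V(\mathbf x(0))<\beta$. So the trace stays in $P$, and by (5) it stays in $P^*$. Since $P$ is compact, no phase blows up in finite time.

*Dwell time.* Consider two successive switches. Shift time so that the first enters mode $q$ at time $0$ and the second occurs at time $s>0$. Then $\mathbf x(0)\ne\mathbf 0$, because no switch follows one made at the origin. Suppose that $s\le\delta$, and define on $[0,s]$

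$$W(t)=\dot V_q(\mathbf x(t))+(1-2Lt)\,\psi_q(\mathbf x(t)).$$

On this interval $1-2Lt\ge1/\lambda>0$, so (2) gives

$$W'=\ddot V_q+(1-2Lt)\,\dot\psi_q-2L\psi_q\ \le\ \bigl(L+(1-2Lt)L-2L\bigr)\psi_q=-2L^2t\,\psi_q .$$

The right side is non-positive, and it is negative for small $t>0$. Thus $W(s)<W(0)$. But $W(0)\le0$ by (4), while $W(s)\ge0$ by (3) and $1-2Ls\ge1/\lambda$. This contradiction shows that $s>\delta$. Switches therefore cannot accumulate, and the trace is time-divergent and defined for all $t\ge0$.

*Asymptotic stability.* Let $r>0$. On the compact set $P\setminus\mathcal B_r$, the function $V$ is bounded below by some $c\in(0,\beta)$. Then $U=\{\mathbf x\in P:V(\mathbf x)<c\}$ is a neighborhood of the origin contained in $\mathcal B_r$. No trace leaves $U$, by (5). This is Lyapunov stability.

On the compact set $P\setminus U$, all the $\psi_q$ are bounded below by some $m>0$. By (5), $V$ decreases at rate at least $m/\lambda$ there. Since $0\le V<\beta$ on $P^*$, every trace from $P^*$ lies in $U\subseteq\mathcal B_r$ from time $\lambda\beta/m$ on. As $r$ was arbitrary, $\mathbf x(t)\to\mathbf 0$. ∎

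### Proof of Proposition 1

We first show that $\psi_q(\mathbf 0)=0$ implies $f_q(\mathbf 0)=\mathbf 0$. Let $\mathbf y$ solve $\dot{\mathbf y}=f_q(\mathbf y)$ with $\mathbf y(0)=\mathbf 0$. For small $t\ge0$, the function $e^{-Lt}\psi_q(\mathbf y(t))$ is non-negative, starts at $0$, and is non-increasing by (2). So it vanishes, which forces $\mathbf y(t)=\mathbf 0$ and hence $f_q(\mathbf 0)=\mathbf 0$.

Suppose that a trace from $\mathbf x(0)\ne\mathbf 0$ first reaches the origin while in mode $q$. Passing to the limit in $\dot V_q<-\psi_q/\lambda$ and using $\dot V_q(\mathbf 0)=0$ gives $\psi_q(\mathbf 0)=0$. The origin is then an equilibrium of $f_q$. By uniqueness of solutions, no other solution reaches it in finite time, a contradiction.

Finally, since $Q$ is finite, one mode satisfies the inequality in (1) along a sequence tending to the origin. By continuity it satisfies (4) at the origin. Any mode that does so has $\psi_q(\mathbf 0)=0$, and hence $f_q(\mathbf 0)=\mathbf 0$. ∎

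### Proof of Proposition 2

Take successive switches at times $0$ and $s$ as before, and replace the weight $1-2Lt$ by

$$a(t)=e^{-Bt}-\frac AB\bigl(1-e^{-Bt}\bigr).$$

This function satisfies $a'=-A-Ba$, and decreases from $a(0)=1$ to $a(\delta_q)=1/\lambda$. If $s<\delta_q$, then $W=\dot V_q+a\psi_q$ satisfies $W'\le(A+Ba+a')\psi_q=0$ on $[0,s]$. By (4) and (3),

$$0\ge W(0)\ge W(s)\ge\bigl(a(s)-1/\lambda\bigr)\,\psi_q(\mathbf x(s)).$$

The last term is positive, since $\mathbf x(s)\ne\mathbf 0$ by Proposition 1. Hence $s\ge\delta_q$.

In the notation of [1], $A=\Lambda_1/\epsilon_q$ and $B=\Lambda_2$. The bound $h^{-1}(\epsilon_q)$ obtained there is the positive root of $e^{-Bt}-At=1/\lambda$. Since $a(t)>e^{-Bt}-At$ for $t>0$, that root is smaller than $\delta_q$. ∎
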